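# Optimal Alternating Direction Methods for a Class of Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementarity problems with a diagonally stable $n\times n$ matrix $A$, symmetric or not, and a nondecreasing diagonal nonlinearity are considered. We determine how many componentwise projections, or local solves, are needed by methods that treat the local problems as black boxes and also apply to vector-valued unknowns. For every prescribed schedule of local solves, the least worst-case error of a deterministic method is exactly the value of an explicit semidefinite program. An alternating direction method comes arbitrarily close to this value. If $A$ is symmetric positive definite, a randomised version reduces the mean squared energy error by a factor $\epsilon$ in $\lceil N\ln(1/\epsilon)\rceil$ local solves, where
$$N=\tfrac12\sum_{i=1}^n\Big(1+\sqrt{a_{ii}(A^{-1})_{ii}}\Big).$$
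Every method in the model, even an adaptive and randomised one, needs at least $\frac12(N-n)\ln(1/\epsilon)$.

**AMS subject classifications:** 90C33, 65F10, 47H05, 90C60

**Key words:** Alternating direction method, nonlinear complementarity problem, successive overrelaxation, optimal convergence factor, lower complexity bound.

## 1. Introduction

Nonlinear complementarity problems (NCPs) with a linear coupling and a diagonal nonlinearity describe obstacle, contact and free boundary problems [10]. Most iterative methods for them alternate between linear algebra with the system matrix $A$ and projections of single components. Projected successive overrelaxation (SOR) [7] performs the projections one after another. Alternating direction methods (ADMs) [18] and modulus-based methods [3] perform them simultaneously.

He, Zheng and Vong [13] combined these ideas in three inexact ADMs, whose linear step is a direct solve or a symmetric SOR sweep. They proved convergence for symmetric $A$ when the derivative of the nonlinearity lies between $0$ and a constant below $\lambda_{\min}(A)$. No rate is given, and the parameters are tuned by experiment. In their mesh example, the sweep-based methods take 636, 1329 and 2776 iterations on successive grids. This raises the question of how fast any combination of linear algebra and projections can be for a given matrix, and which combination is the best.

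Much is known about particular methods. Giselsson and Boyd [11] obtained the tight factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for relaxed ADMs, where $\kappa$ is a condition number, and optimised it by diagonal scaling. Recent tight factors for related splittings are given in [5]. Li, Sun and Toh [15] accelerated symmetric Gauss–Seidel sweeps with one nonsmooth block, and other cyclic methods are analysed in [14, 16]. Accelerated random coordinate methods [1, 17] have bounds of the type $\sum_i\sqrt{a_{ii}/\lambda_{\min}(A)}$ steps per digit.

Lower bounds that match exactly are known for one function or operator [9, 20]. For sums of functions they are known up to constants or logarithms, over classes described by a few scalars [2, 24]. We know of no earlier result that gives the exact optimum for each coupling matrix. This paper proves the following.

- For every diagonally stable $A$ and every prescribed schedule, we find the exact least worst-case error of deterministic methods. For periodic schedules we find the exact optimal convergence factor. ADMs approach both arbitrarily closely.
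- For symmetric positive definite $A$, we give a randomised ADM whose complexity is governed by $\sum_i\sqrt{a_{ii}(A^{-1})_{ii}}$. This quantity never exceeds the accelerated coordinate bound, and can be smaller by a factor of order $\sqrt n$. The method is optimal among all adaptive and randomised methods, up to a factor two and an additive $n$ in the coefficient of $\ln(1/\epsilon)$.
- For the five-point Laplacian, the best sweep needs $\Theta(h^{-1/2})$ local solves per unknown and per digit. A fixed schedule that revisits nodes needs only $O(\log^{3/2}h^{-1})$, and the optimum over all methods is $\Theta(\log^{1/2}h^{-1})$.

The upper bounds hold for ordinary NCPs and require no bound on the slope of the nonlinearity. The lower bounds use vector-valued unknowns of large dimension, as is usual in black-box complexity [19]. They do not exclude faster algorithms that exploit scalar unknowns or the sign pattern of $A$, cf. [6, 23]. Throughout, we count local solves rather than arithmetic operations.

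Several ideas are borrowed. Weighted monotonicity inequalities and operator interpolation come from performance estimation [21]. Lower bounds built from hidden orthogonal directions follow [9, 19, 20], and the alternating chain and its randomisation adapt [2, 24]. A linear correction of a nonlinear sweep appears in [12], and acceleration by randomly chosen resolvents in [8]. The exactness of diagonal weights has a counterpart in robust control [22].

Section 2 describes the model and three ADMs. Section 3 proves their convergence and optimality. Section 4 works out two examples, and Section 5 concludes.

## 2. Optimal ADMs

We look for $u\in\mathbb R^n$ such that
$$u\ge0,\qquad Au+\phi(u)\ge0,\qquad u^T[Au+\phi(u)]=0,\tag{2.1}$$
where $\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T$ and each $\phi_i$ is continuous and nondecreasing. For a diagonal matrix $W$, put
$$S(W)=\tfrac12(WA+A^TW).$$
We always assume that $A$ is *diagonally stable*, i.e. $S(W)\succ0$ for some positive diagonal $W$. This covers all positive definite matrices, symmetric or not, and all $H_+$-matrices. It implies $a_{ii}>0$.

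Let $N_C$ denote the normal cone of a closed convex set $C$. Problem (2.1) is the case $d=1$, $T_i=\phi_i+N_{\mathbb R_+}$ of
$$0\in(Au)_i+T_i(u_i),\qquad i=1,\dots,n.\tag{2.2}$$
Here $u\in\mathbb R^{n\times d}$ has rows $u_i$, and each $T_i$ is a maximal monotone operator on $\mathbb R^d$. Multiplication by $W$ makes (2.2) strongly monotone, so it has a unique solution $u^*$ [4]. If $T_i=N_{C_i}-h_i$ with polyhedral cones $C_i$ and constant vectors $h_i$, then (2.2) is a *linear complementarity problem over polyhedral cones*.

We write $\langle u,v\rangle=\operatorname{tr}(u^Tv)$ and $\|u\|_P^2=\langle u,Pu\rangle$. The Euclidean norm is $|\cdot|$, and $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^n$.

A *local solve* at the index $i$ takes a penalty $\beta>0$ and a point $z\in\mathbb R^d$. It returns the unique $w=R_i(\beta,z)$ with
$$\beta(z-w)\in T_i(w).$$
For (2.1) this is a scalar complementarity problem. If $\phi_i\equiv b_i$, then $w=(z-b_i/\beta)_+$.

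A *method* knows $A$, may compute anything, and learns about the $T_i$ only through local solves. A *schedule* is a sequence of index sets $\mathcal I_1,\mathcal I_2,\dots$. A method *follows the schedule* if it is deterministic and makes, in round $k$, one local solve at each $i\in\mathcal I_k$. Its penalties, points and output $\hat u$ may be arbitrary functions of the answers from earlier rounds. Momentum, Anderson acceleration and adaptive penalties are therefore included.

The schedule is *simultaneous* if every $\mathcal I_k=\{1,\dots,n\}$, and *sequential* if every $\mathcal I_k$ has one element. The methods of [13] use their projections simultaneously, since their sweeps act only on linear systems. A translation of $u$ preserves the form (2.2), so in lower bounds we take the initial point to be $0$.

All our algorithms use the same step. Let $\mathcal I$ be an index set and $H\succ0$. Let $\Delta=\operatorname{diag}(\delta_i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$ vanish outside $\mathcal I$, with $\delta_i\ge0$ and $\gamma_i>0$ on $\mathcal I$. Given $u$, compute
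$$w_i=\begin{cases}R_i\big(\beta_i,\,u_i-(Au)_i/\beta_i\big)\ \text{ with }\beta_i=\gamma_i/\delta_i,&\delta_i>0,\\ u_i,&\delta_i=0,\end{cases}\tag{2.3}$$
and then solve the linear system
$$2H(u^+-u)=(A^T\Delta+\Gamma)(w-u).\tag{2.4}$$
Formula (2.3) is the usual projection step of an ADM, with $Au$ as the multiplier.

The parameters are governed by the symmetric matrix $M(H,\Delta,\Gamma)$ of the quadratic form
$$x^THx-\sum_{i\in\mathcal I}y_i\big(\delta_i(Ax)_i+\gamma_ix_i\big)+\sum_{i\in\mathcal I}\gamma_iy_i^2,\qquad x\in\mathbb R^n,\ y\in\mathbb R^{\mathcal I}.\tag{2.5}$$
This matrix is defined without any sign conditions and is linear in $(H,\Delta,\Gamma)$.

---
**Algorithm 2.1** Scheduled ADM

**Input:** $u^{(0)}$, sets $\mathcal I_k$ and parameters with $M(H_k,\Delta_k,\Gamma_k)\succ0$, $\Delta_k\ge0$.

**For** $k=1,2,\dots$ **do**

&emsp;Obtain $u^{(k)}$ from $u^{(k-1)}$ by (2.3) and (2.4), using $H_k,\Delta_k,\Gamma_k$.

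**End For**

---

When $\mathcal I=\{i\}$, the appropriate penalty is explicit:
$$\beta=\|A^T\mathbf e_i\|_{H^{-1}}\big/\|\mathbf e_i\|_{H^{-1}}.\tag{2.6}$$
This leads to a sweep in which every local solve is followed by a rank-one correction.

---
**Algorithm 2.2** Sweeping ADM

**Input:** $u$, indices $i_1,\dots,i_p$, $\rho\in(0,1)$ and diagonal matrices $W_0,\dots,W_p$ such that $W_p=\rho^{-2}W_0$, $W_k-W_{k-1}=\delta_k\mathbf e_{i_k}\mathbf e_{i_k}^T$, $\delta_k\ge0$ and $H_k=S(W_k)\succ0$.

Precompute $\beta_k$ from (2.6) and $g_k=\frac12\delta_kH_k^{-1}(A^T+\beta_kI)\mathbf e_{i_k}$.

**Repeat** for $k=1,\dots,p$, with $i=i_k$:

&emsp;$w=R_i\big(\beta_k,u_i-(Au)_i/\beta_k\big)$;

&emsp;$u\leftarrow u+g_k(w-u_i)$.

---

For symmetric positive definite $A$, define
$$\chi_i=\sqrt{a_{ii}(A^{-1})_{ii}}\ge1,\qquad N=\frac12\sum_{i=1}^n(1+\chi_i),\qquad N_0=\frac14\sum_{i=1}^n\sqrt{\chi_i^2-1}.\tag{2.7}$$
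The third method has no parameter to tune.

---
**Algorithm 2.3** Randomised ADM

**Input:** $u$, a symmetric positive definite $A$, and $\beta_i=\sqrt{a_{ii}/(A^{-1})_{ii}}$.

**Repeat:**

&emsp;Draw $i$ independently with probability $(1+\chi_i)/(2N)$;

&emsp;$w=R_i\big(\beta_i,u_i-(Au)_i/\beta_i\big)$;

&emsp;$u\leftarrow u+(1+\chi_i)^{-1}\big(\mathbf e_i+\beta_iA^{-1}\mathbf e_i\big)(w-u_i)$.

---

Once the vectors $g_k$ or the matrix $A^{-1}$ are stored, a step of Algorithm 2.2 or 2.3 for (2.1) costs one local solve and $O(n)$ operations. This preprocessing does not depend on $\phi$. The iterates need not be nonnegative, but taking the positive part of the last one does not increase its Euclidean error.

## 3. Convergence and Optimality

We start with the estimate behind all three algorithms.

**Lemma 3.1.** *(i) If $M(H,\Delta,\Gamma)\succeq0$, then the step (2.3), (2.4) satisfies*
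$$\|u^+-u^*\|_H^2\le\big\langle u-u^*,(H-S(\Delta))(u-u^*)\big\rangle.\tag{3.1}$$

*(ii) Let $\mathcal I=\{i\}$, $H\succ0$, $\delta_i>0$ and $\gamma_i=\delta_i\beta$ with $\beta$ from (2.6). Put $a=A^T\mathbf e_i$ and*
$$\mu=\tfrac12\big(\|a\|_{H^{-1}}\|\mathbf e_i\|_{H^{-1}}+a^TH^{-1}\mathbf e_i\big).$$
*Then $M\succeq0$ if $\delta_i\mu\le1$, and $M\succ0$ if $H-S(\Delta)\succ0$.*

*Proof.* (i) Put $v=u-u^*$, $r=w-u$ and $s=u^+-u$. If $\delta_i>0$, then $-(Au)_i-\beta_ir_i\in T_i(w_i)$. Since $-(Au^*)_i\in T_i(u_i^*)$, monotonicity gives
$$\langle v_i+r_i,\,(Av)_i+\beta_ir_i\rangle\le0.$$
Multiplying by $\delta_i$, summing and using (2.4), we obtain
$$\langle v,S(\Delta)v\rangle+2\langle v,Hs\rangle+\langle r,\Gamma r\rangle\le0.$$
Apply (2.5) to each column of $(x,y)=(s,r)$ and sum. By (2.4), the result is $\langle r,\Gamma r\rangle-\|s\|_H^2$, which is therefore nonnegative. Hence
$$\|v+s\|_H^2=\|v\|_H^2+2\langle v,Hs\rangle+\|s\|_H^2\le\|v\|_H^2-\langle v,S(\Delta)v\rangle.$$

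(ii) The Schur complement of $H$ in $M$ is
$$\gamma_i-\tfrac14\delta_i^2\|a+\beta\mathbf e_i\|_{H^{-1}}^2=\gamma_i(1-\delta_i\mu).$$
Put $x=H^{-1/2}a$ and $y=H^{-1/2}\mathbf e_i$. Then $H^{-1/2}S(\Delta)H^{-1/2}=\frac12\delta_i(xy^T+yx^T)$. Unless $\mu=0$, this matrix has the eigenvector $|y|x+|x|y$ with eigenvalue $\delta_i\mu$. Thus $H-S(\Delta)\succ0$ implies $\delta_i\mu<1$. □

The next lemma constructs hard problems. Its hypotheses will turn out to be the dual constraints of the conditions $M\succeq0$.

We use two classical facts [4]. Every monotone subset of $\mathbb R^d\times\mathbb R^d$ lies in the graph of a maximal monotone operator. By Kirszbraun's theorem, a nonexpansive map from a subset of one Euclidean space to another has a nonexpansive extension to the whole space.

**Lemma 3.2.** *Let $\xi^1,\dots,\xi^{K+1}\in\mathbb R^{n\times2n}$ and $\eta_i^k\in\mathbb R^{2n}$ satisfy, for $k\le K$ and $i\in\mathcal I_k$,*
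$$\langle\eta_i^k,\xi_i^k\rangle=|\eta_i^k|^2,\qquad \sigma_i^k:=\langle\eta_i^k,(A\xi^k)_i\rangle-\sum_{s=k}^{K+1}\langle\xi_i^s,(A\xi^s)_i\rangle\ge0.\tag{3.2}$$
*Let $d\ge3n(K+1)$. For every method following $\mathcal I_1,\dots,\mathcal I_K$ there is a problem (2.2) such that, for all $P,Q\succ0$,*
$$\|u^*\|_P^2=\sum_{k=1}^{K+1}\|\xi^k\|_P^2,\qquad\|\hat u-u^*\|_Q\ge\|\xi^{K+1}\|_Q.$$
*If all $\sigma_i^k$ vanish, it can be chosen as a linear complementarity problem over polyhedral cones.*

*Proof.* We build the problem while the method runs. Suppose the queries of round $k$ have been made. Let $E_k\subset\mathbb R^d$ be the span of all query points so far and of all vectors $\xi_i^s,\eta_i^s$ with $s<k$. Place the vectors $\xi_i^k,\eta_i^k$ in $E_k^\perp$ by one isometry of $\mathbb R^{2n}$.

After round $K$, place $\xi^{K+1}$ orthogonally to all these vectors and to the rows of $\hat u$. The dimension $d$ is sufficient. The solution will be $u^*=\sum_k\xi^k$, so both norm relations follow from orthogonality.

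It remains to answer the queries consistently. An answer $w$ to the query $(\beta,z)$ at $i$ commits us to the pair $(w,\nu)$, $\nu=\beta(z-w)$, in the graph of $T_i$. We maintain the following property: the committed pairs at $i$, together with $(u_i^*,-(Au^*)_i)$, form a monotone set however the later vectors are placed.

Consider the query $(\beta,z)$ at $i$ in round $k$. Our answer will lie in
$$F=E_k+\operatorname{span}\eta_i^k.$$
By induction, all earlier pairs at $i$ lie in $F\times F$. Let $x$ and $y$ be the projections of $u_i^*$ and $-(Au^*)_i$ onto $F$. They do not depend on later placements. By (3.2), the projection of $\xi_i^k$ onto $F$ is $\eta_i^k$. Consequently, with $\sigma=\sigma_i^k$,
$$\langle w-u_i^*,\,\nu+(Au^*)_i\rangle=\langle w-x,\nu-y\rangle+\sigma\qquad\text{for all }w,\nu\in F.\tag{3.3}$$

Define a map from a finite subset of $F\times\mathbb R$ to $F$ by
$$(w+\nu/\beta,\,0)\mapsto w-\nu/\beta\quad\text{for each earlier pair},\qquad \big(x+y/\beta,\,2\sqrt{\sigma/\beta}\big)\mapsto x-y/\beta.$$
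Since $|a+b/\beta|^2-|a-b/\beta|^2=4\langle a,b\rangle/\beta$, the maintained property and (3.3) say precisely that this map is nonexpansive. Extend it to $(z,0)$, with value $z'\in F$, and answer $w=(z+z')/2$. The new pair has $w+\nu/\beta=z$ and $w-\nu/\beta=z'$, so the property persists.

At the end, extend each monotone set to a maximal monotone operator $T_i$. These operators reproduce all the answers, and $u^*$ solves (2.2).

Now suppose that all $\sigma_i^k=0$. We keep the rule for placing vectors but answer differently. Fix $i$, and let $F^1\subset\dots\subset F^L$ be the spaces $F$ of its successive queries. Put $F^0=\{0\}$ and $F^{L+1}=\mathbb R^d$. Let $y^l$ be the component of $(Au^*)_i$ in $F^{l+1}\cap(F^l)^\perp$.

The vanishing of the $\sigma_i^k$ gives $\langle u_i^*,y^l+\dots+y^L\rangle=0$ for $l\ge1$. Hence $\langle u_i^*,y^l\rangle=0$ for $l\ge1$. Set
$$C_i=\{x:\langle x,y^l\rangle\ge0,\ l=1,\dots,L\},\qquad T_i=N_{C_i}-y^0.$$
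Then $-(Au^*)_i\in T_i(u_i^*)$. The answer to the $l$th query is the projection of $z+y^0/\beta\in F^l$ onto $C_i$. The normals of $C_i$ are mutually orthogonal, so this projection lies in $F^l$ and involves only $y^0,\dots,y^{l-1}$. These vectors are already determined when the query is answered. □

**Theorem 3.1.** *Let $A$ be diagonally stable, $P,Q\succ0$, and let $\mathcal I_1,\dots,\mathcal I_K$ be a schedule. Let $\varepsilon_*$ be the infimum of $\varepsilon$ subject to*
$$H_k=\varepsilon P+\sum_{s\le k}S(\Delta_s),\qquad M(H_k,\Delta_k,\Gamma_k)\succeq0\quad(1\le k\le K),\qquad H_K\succeq Q,\tag{3.4}$$
*where $\Delta_k\ge0$ and $\Gamma_k$ are diagonal and vanish outside $\mathcal I_k$.*

*(i) For every $\varepsilon>\varepsilon_*$ there are parameters such that Algorithm 2.1 satisfies $\|u^{(K)}-u^*\|_Q^2\le\varepsilon\|u^{(0)}-u^*\|_P^2$ for all problems (2.2).*

*(ii) For every method following the schedule and every $d\ge3n(K+1)$, there is a problem (2.2) with $\|u^*\|_P=1$ and $\|\hat u-u^*\|_Q^2\ge\varepsilon_*$.*

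*Proof.* Taking $\delta_i=\gamma_i=1$ on each $\mathcal I_k$ and $\varepsilon$ large makes all inequalities in (3.4) strict. By convexity, strictly feasible points approach the infimum. For such a point, Lemma 3.1 gives
$$\|u^{(k)}-u^*\|_{H_k}^2\le\|u^{(k-1)}-u^*\|_{H_{k-1}}^2,\qquad H_0=\varepsilon P.$$
This proves (i).

Setting $y_i=x_i$ in (2.5) for $k=1$ shows that $\varepsilon_*\ge0$. Strict feasibility and a finite infimum imply the existence of positive semidefinite Lagrange multipliers. Write the multiplier of the $k$th constraint $M\succeq0$ as the Gram matrix of vectors $\xi_i^k$ ($i\le n$) and $\eta_i^k$ ($i\in\mathcal I_k$) in $\mathbb R^{2n}$. Write that of $H_K\succeq Q$ as the Gram matrix of vectors $\xi_i^{K+1}$.

Denote the entries of $\Delta_k,\Gamma_k$ by $\delta_i^k,\gamma_i^k$. Collecting terms, the Lagrangian equals
$$\|\xi^{K+1}\|_Q^2+\varepsilon\Big(1-\sum_{k=1}^{K+1}\|\xi^k\|_P^2\Big)+\sum_{k=1}^K\sum_{i\in\mathcal I_k}\Big[\delta_i^k\sigma_i^k+\gamma_i^k\big(\langle\eta_i^k,\xi_i^k\rangle-|\eta_i^k|^2\big)\Big].$$
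It is at least $\varepsilon_*$ for all real $\varepsilon,\gamma_i^k$ and all $\delta_i^k\ge0$. Hence (3.2) holds, $\sum_k\|\xi^k\|_P^2=1$ and $\|\xi^{K+1}\|_Q^2\ge\varepsilon_*$. Lemma 3.2 now gives (ii). □

Next, let the schedule repeat a period $\mathcal I_1,\dots,\mathcal I_p$ that contains every index. Call $\rho\in(0,1)$ *admissible* if there are diagonal matrices satisfying
$$W_k=W_{k-1}+\Delta_k,\qquad W_p=\rho^{-2}W_0,\qquad M(S(W_k),\Delta_k,\Gamma_k)\succ0\quad(1\le k\le p),\tag{3.5}$$
where $\Delta_k\ge0$ and $\Gamma_k$ vanish outside $\mathcal I_k$.

Values near $1$ are admissible: take $S(W_0)\succ0$, then small positive $\gamma_i^k$, then sufficiently small $\Delta_k$. Multiplying all $\Delta_k,\Gamma_k$ by a number in $(0,1)$ while keeping $W_0$ preserves the inequalities. Thus the admissible values form an interval with right endpoint $1$. Its left endpoint $\rho_*$ can be found by bisection on linear matrix inequalities.

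**Theorem 3.2.** *Let $A$ be diagonally stable. Then $\rho_*$ is the optimal convergence factor per period, in the following sense.*

*(i) For every $\rho\in(\rho_*,1)$, Algorithm 2.1 with the parameters (3.5), repeated periodically, satisfies*
$$\|u^{(lp)}-u^*\|_{S(W_0)}\le\rho^l\|u^{(0)}-u^*\|_{S(W_0)}$$
*for all $l$ and all problems (2.2).*

*(ii) Let $0<\rho<\rho_*$, $P\succ0$, $l\ge1$ and $d\ge3n(lp+1)$. For every method following $l$ periods there is a problem (2.2) with $\|\hat u-u^*\|_P\ge\rho^l\|u^*\|_P>0$.*

*If every index occurs exactly once per period, the problem in (ii) can be chosen as a linear complementarity problem over polyhedral cones.*

*Proof.* Part (i) follows from Lemma 3.1 and $S(W_p)=\rho^{-2}S(W_0)$.

For (ii), eliminate $W_0=\frac{\rho^2}{1-\rho^2}\sum_k\Delta_k$. As $\Delta_k\ge0$ and $\Gamma_k$ vary, the $p$-tuples of matrices $M$ in (3.5) form a convex cone. Since $\rho$ is not admissible, this cone misses the open cone of positive definite tuples. By separation, some nonzero positive semidefinite tuple has a nonpositive inner product with the whole first cone.

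Write this tuple as Gram matrices of $(\xi^k,\eta^k)$, $k=1,\dots,p$. The coefficients of $\gamma_i^k$ give $\langle\eta_i^k,\xi_i^k\rangle=|\eta_i^k|^2$. In particular, not all $\xi^k$ vanish. The coefficients of $\delta_i^k$ give
$$\sum_{s=k}^p\langle\xi_i^s,(A\xi^s)_i\rangle+\frac{\rho^2}{1-\rho^2}\sum_{s=1}^p\langle\xi_i^s,(A\xi^s)_i\rangle\le\langle\eta_i^k,(A\xi^k)_i\rangle.\tag{3.6}$$

Continue the sequence by $(\xi^{k+p},\eta^{k+p})=\rho(\xi^k,\eta^k)$. The left side of (3.6) is then $\sum_{s\ge k}\langle\xi_i^s,(A\xi^s)_i\rangle$, and in this form (3.6) holds for all $k$.

Put $K=lp$. Replace all $\xi^s$ with $s>K$ by a single block whose Gram matrix is the sum of theirs. The resulting family satisfies (3.2), and
$$\|\xi^{K+1}\|_P^2=\rho^{2l}\sum_{k=1}^{K+1}\|\xi^k\|_P^2.$$
Lemma 3.2 gives (ii).

If every index occurs once, then $\delta_i^k=(1-\rho^2)(W_p)_{ii}$. This is positive whenever $S(W_p)\succ0$, because $a_{ii}>0$. We may therefore drop the condition $\Delta_k\ge0$ before separating. Then (3.6) holds with equality, and the last part of Lemma 3.2 applies. □

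**Corollary 3.1.** *Let $A$ be diagonally stable.*

*(i) For the simultaneous schedule,*
$$\rho_*=\inf_{\Omega,D}\big\|D(\Omega-A)(\Omega+A)^{-1}D^{-1}\big\|_2,\tag{3.7}$$
*where $\Omega,D$ range over positive diagonal matrices. If $A$ is symmetric, then $\rho_*=(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$, where $\kappa_*$ is the infimum of the spectral condition numbers of $\Omega^{-1/2}A\Omega^{-1/2}$.*

*(ii) For a sequential schedule, $\rho$ is admissible if and only if weights $W_k$ as in Algorithm 2.2 exist. That algorithm then converges with factor $\rho$ per period.*

*Proof.* (i) Write $W=W_1$, $\Delta=(1-\rho^2)W$, $\Gamma=\Delta\Omega$ and $D^2=W\Omega^{-1}$. Positive definiteness of $M$ forces $W,\Omega>0$. By a Schur complement, it is then equivalent to
$$4x^TWAx>(1-\rho^2)|D(\Omega+A)x|^2\qquad(x\ne0).$$
Since $4x^TWAx=|D(\Omega+A)x|^2-|D(\Omega-A)x|^2$, this yields (3.7).

For symmetric $A$, the norm in (3.7) is at least the spectral radius, with equality for $D=\Omega^{-1/2}$. Optimising a scalar multiple of $\Omega$ gives the stated value.

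(ii) The inequality $M\succ0$ implies $S(W_k)\succ0$. Conversely, use Lemma 3.1(ii) when $\delta_k>0$, and a small $\gamma_k>0$ when $\delta_k=0$. □

The norm in (3.7) is also a contraction factor of the Peaceman–Rachford iteration
$$w_i=R_i(\omega_i,z_i),\qquad z^+=(\Omega+A)^{-1}(\Omega-A)(2w-z),$$
where $\Omega=\operatorname{diag}(\omega_i)$, since each map $z_i\mapsto2w_i-z_i$ is nonexpansive. For linear complementarity problems this is the classical modulus iteration. Thus, within our model, no deterministic simultaneous method has a better factor than the optimally tuned modulus iteration.

From now on, $A$ is symmetric positive definite. For a nonempty proper index set $J$, let $c_J$ be the largest value of $|x^TAy|$ over $A$-unit vectors $x$ supported in $J$ and $y$ supported outside $J$. Put
$$\chi_J=(1-c_J^2)^{-1/2},\qquad r_J=\sqrt{\frac{\chi_J-1}{\chi_J+1}},\qquad\text{so that}\quad c_J=\frac{2r_J}{1+r_J^2}.$$
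The number $\chi_J$ is the $A$-norm of the coordinate projection onto $J$. In particular, $\chi_{\{i\}}=\chi_i$.

**Lemma 3.3.** *Write $\pi_i(z)=z_i(Az)_i$ and $r=r_J$. There are $v,v'\in\mathbb R^n$ with $\|v\|_A=\|v'\|_A=1$ such that*
$$\pi_i(v')+r^2\pi_i(v)=0\quad(i\in J),\qquad\pi_i(v)+r^2\pi_i(v')=0\quad(i\notin J).$$

*Proof.* Choose extremal $x,y$ with $x^TAy=-c_J$. The optimality conditions give $Ay=-c_JAx$ on $J$ and $Ax=-c_JAy$ outside $J$. Put $v=x+ry$ and $v'=rx+y$. For $i\in J$,
$$\pi_i(v)=(1-rc_J)\pi_i(x),\qquad\pi_i(v')=r(r-c_J)\pi_i(x),$$
and $r(r-c_J)=-r^2(1-rc_J)$. The case $i\notin J$ is symmetric. The two vectors have the same nonzero $A$-norm and can be normalised together. □

**Corollary 3.2.** *Let $A$ be symmetric positive definite, $n\ge2$, and $r=\max_{k<n}r_{\{1,\dots,k\}}$. For the sweep $1,\dots,n$,*
$$r^2\le\rho_*\le r.$$
*Suppose that the ordering is red–black, i.e. $A$ is a $2\times2$ block matrix whose diagonal blocks are diagonal. Let $c$ be the spectral radius of its Jacobi matrix. Then*
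$$\rho_*=\frac{1-\sqrt{1-c^2}}{1+\sqrt{1-c^2}}.$$

*Proof.* For $W=\operatorname{diag}(t_i)>0$, the matrix $W^{-1/2}S(W)W^{-1/2}$ has the entries
$$\tfrac12\big(\sqrt{t_i/t_j}+\sqrt{t_j/t_i}\big)a_{ij}.\tag{3.8}$$
Take $W_0=I$. At step $k$, (3.8) multiplies the coupling between $J=\{1,\dots,k\}$ and its complement by $(\rho+\rho^{-1})/2$. The result is positive definite when $\rho>r_J$. Hence $\rho_*\le r$.

Conversely, let $\rho$ be admissible, with $W_0=\operatorname{diag}(t_i)$. Take $v,v'$ from Lemma 3.3 for this $J$, and put
$$\alpha=\sum_{i\in J}t_i\pi_i(v),\qquad\alpha'=\sum_{i\notin J}t_i\pi_i(v').$$
Testing $S(W_0)\succ0$ with $v$ and $v'$ gives $\alpha>r_J^2\alpha'$ and $\alpha'>r_J^2\alpha$, so $\alpha>0$. Testing $S(W_k)\succ0$ with $v'$ gives $\alpha'>\rho^{-2}r_J^2\alpha$. Therefore $\rho>r_J^2$.

In the red–black case, $c=c_J$ for the red set $J$, so the asserted value is $r_J^2$. Start with the weight $\rho$ on the red indices and $1$ on the black ones. At every step, each ratio of a red and a black weight is $\rho^{\pm1}$. By (3.8), all $S(W_k)$ are positive definite if $\rho>r_J^2$. □

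The last factor is Young's optimal SOR factor for linear systems [25]. We now drop the restriction to prescribed schedules.

**Theorem 3.3.** *Let $A$ be symmetric positive definite and not diagonal, with $N,N_0$ as in (2.7).*

*(i) For every problem (2.2), the iterate of Algorithm 2.3 after $K$ local solves satisfies*
$$\mathbb E\|u^{(K)}-u^*\|_A^2\le(1-1/N)^K\|u^{(0)}-u^*\|_A^2.$$

*(ii) Let a method make at most $K$ local solves. Its indices, penalties, points and output may be arbitrary measurable functions of earlier answers and a random seed. Then*
$$\sup\frac{\mathbb E\|\hat u-u^*\|_A^2}{\|u^*\|_A^2}\ge e^{-K/N_0},$$
*where the supremum is over all $d$ and all problems with $u^*\ne0$ and $T_i=N_{C_i}-h_i$, $C_i$ compact and convex.*

*Moreover, $N\le2N_0+n$.*

*Proof.* The last claim follows from $\chi_i-1\le\sqrt{\chi_i^2-1}$.

(i) For $H=A$, formula (2.6) gives the penalty $\beta_i$ of Algorithm 2.3, and $\mu=(1+\chi_i)/2$. The algorithm is the step (2.3), (2.4) with $\delta_i=1/\mu$. With $v=u-u^*$, Lemma 3.1 yields
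$$\|u^+-u^*\|_A^2\le\|v\|_A^2-\frac{2}{1+\chi_i}\langle v_i,(Av)_i\rangle.$$
The expectation of the right side is $(1-1/N)\|v\|_A^2$.

(ii) We combine one chain of hidden directions for each index $j$. Progress along that chain will require local solves at $j$.

*The chains.* Consider only those $j$ with $\chi_j>1$. Put $q_j=\sqrt{\chi_j^2-1}/(4N_0)$, so that $\sum_jq_j=1$. Take $r=r_j=r_{\{j\}}$ and $v,v'$ from Lemma 3.3. For $t=0,\dots,2K+2$, define
$$z^{j,t}=\sqrt{q_j(1-r^2)}\;r^t\begin{cases}v,&t\text{ even},\\v',&t\text{ odd},\end{cases}$$
and multiply the last two vectors by $(1-r^4)^{-1/2}$. In quadratic sums, these two vectors then replace the whole infinite tail $t\ge2K+1$.

Call $\tau\in\{0,\dots,2K+1\}$ a *cut for $i$* in chain $j$ if $i=j$ and $\tau$ is odd, or if $i\ne j$ and $\tau$ is even. For $\tau\le 2K+1$, Lemma 3.3 gives
$$\sum_{t\ge\tau}\|z^{j,t}\|_A^2=q_jr_j^{2\tau},\qquad\sum_{t\ge\tau}\pi_i(z^{j,t})=0\ \text{ if $\tau$ is a cut for $i$}.\tag{3.9}$$

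*The problem.* Let the $f_{j,t}$ be a uniformly random orthonormal system in $\mathbb R^d$. It has at most $d_0=n(2K+3)$ members. Put
$$u^\circ=\sum_{j,t}z^{j,t}f_{j,t}^T,\qquad\text{so that}\quad\|u^\circ\|_A=1.$$
A *segment for $i$* starts at a cut for $i$ and ends just before the next one, or at the end of the chain. Let $Y_i$ be the family of vectors $\sum_t(Az^{j,t})_if_{j,t}$, where $t$ runs over one segment for $i$ in one chain $j$.

Put $h_i=(Az^{i,0})_if_{i,0}$, or $h_i=0$ if there is no chain $i$. By construction and (3.9),
$$(Au^\circ)_i=h_i+\sum_{y\in Y_i}y,\qquad\langle u_i^\circ,y\rangle=0\quad(y\in Y_i).$$
Fix $\theta>0$, let $B=\max_i|u_i^\circ|$, and define
$$C_i=\{x:|x|\le B,\ \langle x,y\rangle\ge-\theta\text{ for all }y\in Y_i\},\qquad T_i=N_{C_i}-h_i.$$
The number $B$, the lengths of the vectors $y$ and the cardinalities $\#Y_i$ depend neither on $d$ nor on the random system. Since $u_i^\circ,u_i^*\in C_i$, we have
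$$\langle(Au^*)_i-h_i,\,u_i^\circ-u_i^*\rangle\ge0,\qquad\langle(Au^\circ)_i-h_i,\,u_i^*-u_i^\circ\rangle\ge-\theta\,\#Y_i.$$
Adding these inequalities and summing over $i$ gives
$$\|u^*-u^\circ\|_A^2\le\theta\sum_i\#Y_i.\tag{3.10}$$

*A simulated run.* Keep a counter $\tau_j$ for each chain, initially $0$, and call $f_{j,t}$ revealed if $t<\tau_j$. At a query to $i$, first raise each $\tau_j$ to the smallest cut for $i$ that is not below it. Then answer by projecting $z+h_i/\beta$ onto a larger set than $C_i$, obtained by omitting the constraints whose segments start at or after the respective counter.

The vector $h_i$ and the retained constraints involve only revealed vectors. The omitted constraints involve only unrevealed ones. If index $j$ has been queried $k_j$ times, then $\tau_j\le2k_j$.

Given the seed and the revealed vectors, the unrevealed vectors form a uniformly random orthonormal system in the orthogonal complement of the revealed ones. Each simulated answer $w$ has $|w|\le B$. Hence, conditionally,
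$$\mathbb E\langle w,y\rangle^2\le B^2|y|^2/(d-d_0)$$
for every omitted $y$. By Chebyshev's inequality and a union bound, all simulated answers satisfy all omitted constraints with probability $1-o(1)$ as $d\to\infty$.

A projection onto a larger set that lands in $C_i$ is the projection onto $C_i$. On this event, the simulated and true runs therefore coincide.

*The error.* The rows of the simulated output $\hat u$ are determined by the seed and the revealed vectors. They add at most $n$ dimensions to the revealed span. Each unrevealed vector has mean squared projection at most $n/(d-d_0)$ onto the enlarged span. Project the rows of $\hat u-u^\circ$ onto the orthogonal complement of that span. By (3.9), with probability $1-o(1)$,
$$\|\hat u-u^\circ\|_A^2\ge\sum_jq_jr_j^{4k_j}-o(1).$$
The inequality $\ln\frac{\chi+1}{\chi-1}\le2/\sqrt{\chi^2-1}$ gives $r_j^4\ge e^{-1/(q_jN_0)}$. By Jensen's inequality and $\sum_jk_j\le K$,
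$$\sum_jq_jr_j^{4k_j}\ge\sum_jq_je^{-k_j/(q_jN_0)}\ge e^{-K/N_0}.$$
The supremum in (ii) is at least the average over the random problem. Letting $d\to\infty$ and then $\theta\to0$, and using (3.10), completes the proof. □

## 4. Examples

All values in this section are derived from the results of Section 3. No numerical experiments are used.

**Example 4.1.** Since $(A^{-1})_{ii}\le1/\lambda_{\min}(A)$, we always have
$$N\le\sum_i\chi_i\le\sum_i\sqrt{a_{ii}/\lambda_{\min}(A)}.$$
The numbers $\chi_i$ do not change under diagonal scaling or when $A$ is replaced by $A^{-1}$. Hence $N$ is at most the accelerated coordinate bound for both the primal and the dual problem, under any diagonal scaling.

The gain can be large. Let $n$ be even, and let $x,y$ be orthonormal vectors with entries $\pm n^{-1/2}$. Let $A$ have the eigenvalue $n$ on $x$, the eigenvalue $1/n$ on $y$, and the eigenvalue $1$ on their complement. Then $1\le a_{ii}=(A^{-1})_{ii}\le2$, so $N\le3n/2$. Both coordinate bounds are at least $n^{3/2}$.

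Moreover, $x^T\Omega x=y^T\Omega y$ for every diagonal $\Omega$, so $\kappa_*=n^2$. By Corollary 3.1, simultaneous methods need order $n^2$ local solves per digit.

**Example 4.2** (cf. [13, Section 4]). Let $A$ be the five-point Laplacian with diagonal $4$ on an $m\times m$ grid, with $n=m^2$ and $h=1/(m+1)$. The *cost* of a schedule is the number of local solves per period divided by $n\ln(1/\rho_*)$. In the last row of Table 1, it is the corresponding number for the root mean square error.

Table 1: Optimal costs for the five-point Laplacian as $h\to0$.

| Schedule | $\rho_*$ | Cost |
|---|---|---|
| Simultaneous | $\cos\pi h/(1+\sin\pi h)$ | $\Theta(h^{-1})$ |
| Red–black sweep | $(1-\sin\pi h)/(1+\sin\pi h)$ | $\Theta(h^{-1})$ |
| Row-by-row sweep, and the best sweep | $1-\Theta(h^{1/2})$ | $\Theta(h^{-1/2})$ |
| A fixed period of length at most $36n$ | at most $\exp(-c\log^{-3/2}h^{-1})$ | $O(\log^{3/2}h^{-1})$ |
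| Arbitrary, including randomised | – | $\Theta(\log^{1/2}h^{-1})$ |

*Rows 1 and 2.* The two extreme eigenvectors of $A$ agree entrywise in modulus. As in Example 4.1, this gives $\kappa_*=\kappa(A)=\cot^2(\pi h/2)$. The Jacobi spectral radius is $\cos\pi h$. Corollaries 3.1 and 3.2 now give both rows.

*Row 5.* The eigenvalues of $A$ are comparable to $h^2(j^2+k^2)$, $1\le j,k\le m$. Thus $\operatorname{tr}A^{-1}=\Theta(n\log h^{-1})$. The normalised sine eigenvectors have entries of modulus at most $2h$, so
$$G:=\max_i(A^{-1})_{ii}\le4h^2\operatorname{tr}A^{-1}=O(\log h^{-1}).\tag{4.1}$$
Since $2G^{-1/2}\operatorname{tr}A^{-1}\le\sum_i\chi_i\le2nG^{1/2}$, Theorem 3.3 applies.

*Row 3.* The energy $\|v\|_A^2$ is the sum of squared differences over all edges, with zero boundary values. Restricting $v$ to a set $J$ increases it by at most $\sum v_i^2$, summed over the edges from $i\in J$ to a grid node outside $J$.

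Let $J$ be an initial part of the row-by-row ordering. Each column then contains at most one such node $i$, with at most two such edges. By the Cauchy–Schwarz inequality, $v_i^2$ is at most $m$ times the vertical energy of that column. Hence $\chi_J^2\le1+2m$.

For an arbitrary ordering, take $v_{jk}=\sin(\pi jh)\sin(\pi kh)$. Then $\|v\|_A^2\le\pi^2/2$, and $v\ge1/2$ on a central block of side $m'\ge m/2-1$. Some initial part $J$ contains $\lfloor m'^2/2\rfloor$ nodes of this block.

At least $(m'-1)/2$ edges of the block join $J$ to its complement. Indeed, if each of the two sets contains a whole row of the block, every column has such an edge. Otherwise, one of the sets contains no whole row, and every row meeting it has such an edge. The restriction of $v$ to $J$ therefore has energy at least $(m'-1)/8$, so $\chi_J^2\ge cm$. Corollary 3.2 gives both bounds.

*Row 4.* We use overlapping squares to smooth the jump of the weights. Give the grid unit spacing, enclose it in a square of side $m$, and put $L=\lceil\log_2 3m\rceil$.

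Split a square of side $\ell$ into four corner squares of side $\ell(1+1/L)/2$. They overlap in two strips of width $\ell/L$. In each coordinate, take two ramp functions that add up to $1$, are linear across the strip, and equal $0$ or $1$ outside it. Their products give functions $\psi_{Q'}\ge0$ for the four children $Q'$. These add up to $1$, and $\psi_{Q'}$ vanishes on the part of the parent outside $Q'$.

Repeat the splitting to depth $L$. The side lengths satisfy $\ell_{j+1}\le\frac34\ell_j$ and $\frac16<\ell_L<1$. Thus there are $4^L\le36n$ leaves, each containing at most one grid node. The period visits these nodes in the depth-first order of the leaves.

For a square $Q$ of the tree, let $\Psi_Q$ be the product of the functions $\psi$ along its path from the root. Within the root square, $\Psi_Q$ vanishes outside $Q$, and the functions of the leaves add up to $1$. Let $\Phi$ be their sum up to the current leaf, and take
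$$W=\operatorname{diag}(e^{\eta\Phi_i}),\qquad0<\eta\le1.$$
At each visit only the weight of the visited node increases. Over one period, $W$ goes from $I$ to $e^\eta I$. It remains to ensure $S(W)\succ0$.

Let $Q_0\supset\dots\supset Q_L$ be the path to the current leaf. Then $\Phi=F_0$, where
$$F_L=1,\qquad F_j=s_j+\psi_{Q_{j+1}}F_{j+1}\in[0,1],$$
and $s_j$ is the sum of the functions $\psi$ of the earlier siblings of $Q_{j+1}$. Differentiating in the horizontal direction gives
$$|\partial_1\Phi|=\Big|\sum_{j<L}\Psi_{Q_j}\big(\partial_1s_j+F_{j+1}\partial_1\psi_{Q_{j+1}}\big)\Big|\le\sum_{j<L}\frac{2L}{\ell_j}\mathbf 1_{Z_j},$$
where $Z_j$ is the vertical overlap strip of $Q_j$.

At each point, the last sum is at most four times its largest term. The strip $Z_j$ has width $\ell_j/L$ and meets at most $\ell_j+1\le7\ell_j$ grid rows. Integrating $|\partial_1\Phi|^2$ along the rows, and treating the columns in the same way, we obtain
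$$\sum_{\{i,j\}}(\Phi_i-\Phi_j)^2\le2\cdot16\sum_{k<L}7\ell_k\cdot\frac{4L}{\ell_k}=896L^2,$$
where the left sum is over pairs of neighbouring grid nodes.

Finally, $v_i^2\le G\|v\|_A^2$ and $\cosh s-1\le s^2$ for $|s|\le1/2$. By (3.8),
$$v^TW^{-1/2}S(W)W^{-1/2}v=\|v\|_A^2-2\sum_{\{i,j\}}\Big(\cosh\frac{\eta(\Phi_i-\Phi_j)}2-1\Big)v_iv_j\ge\big(1-448\eta^2L^2G\big)\|v\|_A^2.$$
By (4.1), the last factor is positive for $\eta=cL^{-3/2}$ with a small absolute constant $c>0$. Algorithm 2.2 then converges with factor $e^{-\eta/2}$ per period.

## 5. Conclusions

In the black-box model with vector-valued unknowns, the step (2.3), (2.4) is optimal for every diagonally stable matrix and every prescribed schedule, and its parameters come from semidefinite programming. The timing of the projections is decisive. If they are simultaneous, no treatment of the linear step improves on the tuned modulus iteration. Interleaving them with linear corrections lowers their number per unknown from order $h^{-1}$ to a power of $\log h^{-1}$ for the five-point Laplacian.

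For symmetric positive definite matrices, the complexity over all methods lies between $N_0\ln(1/\epsilon)$ and $\lceil(2N_0+n)\ln(1/\epsilon)\rceil$ local solves. The exact constant in this range, and the corresponding complexity for nonsymmetric matrices, are not determined here.
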